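\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{cor}[theorem]{{\sc Corollary}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{assumption}[theorem]{{\sc Assumption}}
\newtheorem{definition}[theorem]{{\sc Definition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{example}[theorem]{{\sc Example}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cn}{\mathbb C}
\newcommand{\X}{\mathbb X}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Cumulants of determinantal and strongly Rayleigh processes]{Cumulant and moment estimates for nonlinear statistics of determinantal and strongly Rayleigh processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
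\maketitle

{\bf Abstract:}
We prove cumulant bounds of all orders for nonlinear statistics of determinantal point processes with Hermitian kernel and of strongly Rayleigh measures on finite sets. The process enters the bounds only through its intensity, and no decay of correlations is assumed. Sums of bounded functions, each depending on a region with a bounded expected number of points, obey a factorial bound of the same form as under independence. Given a lower bound on the variance, this yields Berry--Esseen bounds, Cram\'er-type moderate deviations and rates of convergence of moments. For $U$-statistics with a bounded, compactly supported kernel we obtain a Rosenthal-type inequality of the Kim--Vu and Schudy--Sviridenko form. For arbitrary Bernoulli variables we show that factorial cumulant bounds pass from linear to local statistics. As an application, consider the number of spacings of a Haar unitary $n\times n$ matrix that exceed a fixed multiple of the mean spacing. After standardization, its Kolmogorov distance to the normal law has exact order $n^{-1/2}$, and its even moments converge at rate $O(1/n)$. The main tool is a maximum principle for ratios of multi-affine polynomials.

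\section{Introduction and main theorem}

\subsection{Cumulants}
Write $\Gamma_j(Y)$ for the $j$th cumulant of a real random variable $Y$, and $\V Y$ for its variance. A variable $Z$ with mean zero and variance one satisfies the {\it Statulevi\v cius condition} if
\begin{equation}\label{stat}
|\Gamma_j(Z)|\le \frac{(j!)^{1+\gamma}}{\Delta^{j-2}},\qquad j\ge3 .
\end{equation}
The value $\gamma=0$ is that of a sum of bounded independent variables. Let $\mathcal N$ be standard normal, with distribution function $\Phi$. If \eqref{stat} holds with $\gamma=0$ and $\Delta\ge1$, then, with an absolute constant $C$,
\begin{gather}
\sup_{x\in\R}|\PP(Z\le x)-\Phi(x)|\le \frac C\Delta,\label{BE}\\
\Bigl|\frac{\PP(\pm Z\ge x)}{1-\Phi(x)}-1\Bigr|\le C\,\frac{1+x^3}{\Delta},\qquad 0\le x\le \Delta^{1/3};\label{cramer}
\end{gather}
see \cite[Corollary 2.1 and Lemma 2.3]{SS}. Eichelsbacher and Knichel \cite[Theorem 1.1]{EK} added that
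\begin{equation}\label{mom}
|\E Z^{2k}-\E\mathcal N^{2k}|\le C_k\Delta^{-2},\qquad |\E Z^{2k+1}|\le C_k\Delta^{-1}.
\end{equation}

The difficulty lies in verifying \eqref{stat}. For a sum $Y$ of $N$ variables bounded by one, with a dependency graph of maximal degree less than $D$, Janson \cite{Ja} proved
\begin{equation}\label{DNA}
|\Gamma_j(Y)|\le C_j\,N D^{j-1}.
\end{equation}
The constant was made explicit in \cite{DE} and reduced to $2^{j-1}j^{j-2}$, which corresponds to $\gamma=0$, in \cite[Theorem 9.1.7]{FMN1}. F\'eray's weighted dependency graphs \cite{Fe} extend \eqref{DNA} to models without exact independence, but they do not control the growth of $C_j$. Among the directions left open in \cite[Section 1.5]{Fe} are bounds that are uniform in the order, and multilinear statistics of determinantal processes. We treat these two questions together.

\subsection{Determinantal and strongly Rayleigh processes}
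A random subset $\xi$ of a finite set is {\it strongly Rayleigh} if $\E\prod_{x\in\xi}w_x\ne0$ whenever all $w_x$ have positive imaginary part. This class was introduced by Borcea, Br\"and\'en and Liggett \cite{BBL}. It contains product measures, uniform samples without replacement, uniform spanning trees, determinantal measures with Hermitian kernel, and the law at any time of a symmetric exclusion process with a deterministic start.

\begin{assumption}\label{ass}
The random set $\xi\subset\X$ is of one of the following types.
\begin{enumerate}
\item[(a)] $\X$ is finite and $\xi$ is strongly Rayleigh.
\item[(b)] $\X$ is a locally compact Polish space with a Radon measure $\nu$, and $\xi$ is the determinantal process of a locally trace class Hermitian operator $K$ on $L^2(\nu)$ with $0\le K\le I$.
\end{enumerate}
In both cases $\rho(B):=\E|\xi\cap B|$ denotes the intensity measure.
\end{assumption}

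Linear statistics of such processes are well understood; see for instance \cite{So2,MS}. For nonlinear statistics, Pemantle and Peres \cite{PP} proved concentration of Lipschitz functions, and \cite{AP} contains further inequalities. The limit theorems known to us use information on the kernel. B\l aszczyszyn, Yogeshwaran and Yukich \cite{BYY} require correlations that decay faster than any power, and the cumulant bounds of Fenzl \cite{Fen}, which have $\gamma>0$, also require fast decay. The central limit theorem of \cite{PDL} allows a polynomial rate. Soshnikov \cite{So1} proved a central limit theorem for the spacings of random unitary matrices by estimating their cluster functions.

Our main theorem needs no information on the kernel beyond the intensity.

\begin{theorem}\label{main}
Let $\xi$ satisfy Assumption \ref{ass}. Let
$$
Y=\sum_\alpha f_\alpha(\xi\cap B_\alpha)
$$
be a finite sum, where the $B_\alpha$ are relatively compact Borel sets and the $f_\alpha$ are bounded measurable real functions. Put
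$$
N:=\sum_\alpha\|f_\alpha\|_\infty\,e^{22\rho(B_\alpha)},\qquad
D:=\sup_{x\in\X}\sum_{\alpha:\,x\in B_\alpha}\|f_\alpha\|_\infty\,e^{22\rho(B_\alpha)} .
$$
Then for all $j\ge1$
$$
|\Gamma_j(Y)|\le j!\,N\,(70D)^{j-1}.
$$
In particular, $\E e^{zY}\neq0$ for all complex $z$ with $70D|z|<1$.
\end{theorem}

\begin{cor}\label{cor}
In Theorem \ref{main} let $\sigma^2:=\V Y>0$ and $Z:=(Y-\E Y)/\sigma$. Then \eqref{stat} holds with
$$
\gamma=0,\qquad \Delta=\frac{\sigma^3}{10^4\,ND^2}.
$$
Hence \eqref{BE}, \eqref{cramer} and \eqref{mom} hold if $\Delta\geq1$. Moreover, $Z$ converges in law to $\mathcal N$ along any sequence for which $(N/D)^\varepsilon D/\sigma\to0$ for some fixed $\varepsilon>0$.
\end{cor}

\begin{proof}
The case $j=2$ of the theorem gives $140ND/\sigma^2\ge1$. So for $j\ge3$
$$
|\Gamma_j(Z)|\le j!\,\frac{70ND}{\sigma^2}\Bigl(\frac{70D}{\sigma}\Bigr)^{j-2}\le j!\Bigl(\frac{9800\,ND^2}{\sigma^3}\Bigr)^{j-2}.
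$$
Since $N\ge D$, the first bound also shows that under the last hypothesis $\Gamma_j(Z)\to0$ for every $j\ge\max(3,1/\varepsilon)$. This implies asymptotic normality by \cite[Theorem 1]{Ja}.
\end{proof}

The second result allows the contribution of a region to be unbounded. For a symmetric function $h$ on $\X^q$ and $0\le s\le q$ let
$$
Q_s:=\sup_{x_1,\dots,x_s}\int|h(x_1,\dots,x_q)|\,\rho(dx_{s+1})\cdots\rho(dx_q).
$$

\begin{theorem}\label{ustat}
Let $\xi$ satisfy Assumption \ref{ass}, let $h:\X^q\to\R$ be symmetric, measurable, bounded and compactly supported, and let $Y=\sum_{S\subset\xi,\,|S|=q}h(S)$. There are constants $C_q,C_q'$, depending only on $q$, such that for all $j\ge2$ and $p\ge2$
\begin{gather}
|\Gamma_j(Y)|\le j!\,Q_0\Bigl(C_q\max_{1\le s\le q}j^{s-1}Q_s\Bigr)^{j-1},\label{ucum}\\
\bigl(\E|Y-\E Y|^p\bigr)^{1/p}\le C_q'\max_{1\le s\le q}\Bigl(\sqrt{p\,Q_0Q_s}+p^sQ_s\Bigr).\label{rosenthal}
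\end{gather}
\end{theorem}

For independent Bernoulli variables, \eqref{rosenthal} is the moment form of the inequality of Schudy and Sviridenko \cite{ScSv}, which sharpens that of Kim and Vu \cite{KV}. For cumulant bounds on Poisson $U$-statistics see \cite{ST}.

\begin{remark}
Theorem \ref{main} rests on cancellation, and it cannot be proved by summing absolute values of joint cumulants. Let $H$ be a symmetric Hadamard matrix of order $n$, and consider the projection $K=\frac12(I+n^{-1/2}H)$. The indicators of three distinct points $x,y,z$ have joint cumulant $2K_{xy}K_{yz}K_{zx}=\pm\frac14n^{-3/2}$. The absolute values add up to order $n^{3/2}$, whereas the theorem gives order $n$.
\end{remark}

\begin{remark}
As in \eqref{DNA}, the variance has to be bounded from below separately. We do so for spacings in Section \ref{secCUE}. Because of the weight $e^{22\rho(B_\alpha)}$, Theorem \ref{main} does not cover all the exponentially stabilizing functionals treated in \cite{BYY,Fen}.
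\end{remark}

\subsection{A comparison with independent points}
Both theorems follow from one abstract statement. Let $\xi$ be any random subset of a finite set $V$, and let
$$
P(z):=\E\prod_{x\in\xi}(1+z_x).
$$
We write $\lambda^S=\prod_{x\in S}\lambda_x$ and $\partial^S=\prod_{x\in S}\partial/\partial z_x$. The polynomial $P$ is multi-affine, and $\partial^SP(0)=\PP(S\subset\xi)$.

\begin{definition}\label{defZ}
Let $\lambda\in(0,\infty)^V$ and $0<\delta\le1$. We call $\xi$ {\it $(\lambda,\delta)$-zero-free} if there are closed discs $\mathbb D_x\supset\{|z|\le\delta\}$ of radius $1/\lambda_x$ such that on $\prod_x\mathbb D_x$
$$
P\ne0\quad\text{and}\quad|\partial^SP|\le\lambda^S|P|\quad\text{for all }S\subset V.
$$
\end{definition}

The discs need not be centred at the origin. Let $\mathcal A$ be the commutative algebra over $\cn$ generated by $y_x$, $x\in V$, with the relations $y_x^2=0$. For $a=\sum_Sa_Sy^S\in\mathcal A$ put
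$$
\|a\|:=\sum_S|a_S|(5\lambda)^S,\qquad \|a\|_x:=\sum_{S\ni x}|a_S|(5\lambda)^{S\setminus\{x\}} .
$$
The norm $\|\cdot\|$ is submultiplicative. The algebra acts on multi-affine polynomials by $a(\partial)=\sum_Sa_S\partial^S$, and we set $\mathcal E(a):=a(\partial)P(0)$. A function $F$ on the subsets of $V$ has the multi-affine interpolation
$$
\widehat F:=\sum_{\eta\subset V}F(\eta)\,y^\eta(1-y)^{V\setminus\eta}\in\mathcal A .
$$
Since $F(\eta)=\sum_{S\subset\eta}\widehat F_S$, we have
\begin{equation}\label{hat}
\E F(\xi)=\mathcal E(\widehat F).
\end{equation}
Note that $\widehat F$ is the expectation of $F$ for independent points with formal probabilities $y_x$. If $\widehat F=e^a$, then $a$ is the Mayer series of $F$ for independent points. The next theorem says that a bound on this series is enough to control $\log\E F(\xi)$.

\begin{theorem}\label{comparison}
Let $\xi$ be $(\lambda,\delta)$-zero-free, and let $a\in\mathcal A$ satisfy $\|a\|_x\le\delta/16$ for all $x$. Then $\mathcal E(e^{ta})\ne0$ for $0\le t\le1$, and
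$$
L(a):=\int_0^1\frac{\mathcal E(ae^{ta})}{\mathcal E(e^{ta})}\,dt
$$
satisfies $\mathcal E(e^a)=e^{L(a)}$ and $|L(a)|\le\|a\|$.
\end{theorem}

Preserving a zero-free region under contractions and differential operators is a classical method; see Ruelle \cite{Ru} and Lieb and Sokal \cite{LS}. Carrying along a bound on logarithmic derivatives while the region shrinks is the idea of the barrier arguments in \cite{MSS,AO}. The new step is the estimate \eqref{key} below. It gains a factor $\lambda_y$ for every point of $S$ but one. This is why our constants depend on the expected number of points in a region and not on its number of sites, and why they survive the continuum limit.

\begin{proof}
Let $c_x$ be the centre of $\mathbb D_x$. For $0\le t\le1$ put
$$
P_t:=e^{ta(\partial)}P,\qquad r_x(t):=\frac1{\lambda_x}-\frac{t\delta}2,\qquad \Omega_t:=\prod_x\{|z_x-c_x|\le r_x(t)\}.
$$
As $|c_x|+\delta\le1/\lambda_x$, we have $0\in\Omega_t$ and $\frac12\le\lambda_xr_x(t)\le1$. We claim that for all $t\in[0,1]$
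\begin{equation}\label{inv}
P_t\ne0\quad\text{and}\quad|\partial^SP_t|\le\lambda^S|P_t|\quad\text{on }\Omega_t,\text{ for all }S\subset V .
\end{equation}
The theorem follows by taking $z=0$, because $P_t(0)=\mathcal E(e^{ta})$ and \eqref{inv} gives
\begin{equation}\label{growth}
\Bigl|\frac{d}{dt}P_t\Bigr|=|a(\partial)P_t|\le\|a\|\,|P_t|\quad\text{on }\Omega_t .
\end{equation}

{\it Step 1: Reduction to a maximum principle.}
The claim holds at $t=0$. Suppose that it holds on $[0,t_0)$. Then \eqref{growth} gives $|P_{t_0}|\ge e^{-\|a\|}|P|>0$ on $\Omega_{t_0}$, and by continuity \eqref{inv} holds at $t_0$. It remains to show that if \eqref{inv} holds at $t_0<1$, then it holds on some interval $[t_0,t_1]$ with $t_1>t_0$.

By compactness we can choose $t_1$ such that
\begin{equation}\label{weak}
P_t\ne0\quad\text{and}\quad|\partial^SP_t|\le2\lambda^S|P_t|\quad\text{on }\Omega_t
\end{equation}
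for all $S$ and all $t\in[t_0,t_1]$. Fix $S_0\subset V$ and $\theta\in\R$, and put
$$
W_t:=e^{i\theta}\partial^{S_0}P_t,\qquad u_t:=W_t/P_t,\qquad M(t):=\max_{\Omega_t}\re u_t .
$$
The function $M$ is continuous on $[t_0,t_1]$, and $M(t_0)\le\lambda^{S_0}$. Since $S_0$ and $\theta$ are arbitrary, it suffices to prove that $M$ is non-increasing.

{\it Step 2: An estimate at a maximum point.}
Fix $t\in(t_0,t_1]$ and write $r_x=r_x(t)$. By the maximum principle in each variable, $M(t)$ is attained at a point $z^*$ with $z^*_x=c_x+r_xn_x$ and $|n_x|=1$ for all $x$. There the tangential derivatives of $\re u_t$ vanish and the outer normal derivatives are non-negative. Hence the numbers
$$
d_x:=n_x\,\partial_xu_t(z^*)
$$
are real and non-negative.

For $T\subset V$ and $|\zeta|\le1$ let $z^T(\zeta)$ have the coordinates $c_x+\zeta r_xn_x$ for $x\in T$, and $z_x^*$ for $x\notin T$. The holomorphic function $\varphi(\zeta):=u_t(z^*)-u_t(z^T(\zeta))$ satisfies
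$$
\re\varphi\ge0,\qquad\varphi(1)=0,\qquad\varphi'(1)=-\sum_{x\in T}r_xd_x .
$$
Schwarz's lemma gives $|\varphi(s)-\varphi(0)|\le s\,|\varphi(s)+\overline{\varphi(0)}|$ for $0<s<1$. Therefore $(1-s)|\varphi(0)|\le(1+s)|\varphi(s)|$, and letting $s\uparrow1$ we get $|\varphi(0)|\le2|\varphi'(1)|$. With $z^T:=z^T(0)$ this reads
\begin{equation}\label{hopf}
|u_t(z^*)-u_t(z^T)|\le2\sum_{x\in T}r_xd_x .
\end{equation}
Expanding $P_t$ around $z^*$ and using \eqref{weak}, we also find
\begin{equation}\label{harn}
|P_t(z^T)|\le2\,|P_t(z^*)|\prod_{y\in T}(1+\lambda_yr_y).
\end{equation}

Consider the polynomial $\Xi:=u_t(z^*)P_t-W_t=(u_t(z^*)-u_t)P_t$. It is multi-affine, so its derivatives are finite differences:
$$
\partial^S\Xi(z^*)\prod_{x\in S}(-r_xn_x)=\sum_{T\subset S}(-1)^{|S\setminus T|}\,\Xi(z^T).
$$
By \eqref{hopf} and \eqref{harn},
\begin{align*}
\frac{|\partial^S\Xi(z^*)|}{|P_t(z^*)|}
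&\le\frac4{r^S}\sum_{T\subset S}\ \prod_{y\in T}(1+\lambda_yr_y)\sum_{x\in T}r_xd_x\\
&=4\sum_{x\in S}d_x(1+\lambda_xr_x)\prod_{y\in S\setminus\{x\}}\Bigl(\frac2{r_y}+\lambda_y\Bigr).
\end{align*}
Since $\frac12\le\lambda_yr_y\le1$, we arrive at
\begin{equation}\label{key}
\frac{|\partial^S\Xi(z^*)|}{|P_t(z^*)|}\le8\sum_{x\in S}d_x\,(5\lambda)^{S\setminus\{x\}} .
\end{equation}

{\it Step 3: Monotonicity.}
The time derivatives of $P_t$ and $W_t$ are $a(\partial)P_t$ and $a(\partial)W_t$. So the time derivative $\dot u_t$ satisfies, by \eqref{key},
$$
|\dot u_t(z^*)|=\frac{|a(\partial)\Xi(z^*)|}{|P_t(z^*)|}\le8\sum_xd_x\|a\|_x\le\frac\delta2\sum_xd_x .
$$
For small $\varepsilon>0$ the point $(z^*_x+\varepsilon\delta n_x/2)_x$ lies in $\Omega_{t-\varepsilon}$. Evaluating $u_{t-\varepsilon}$ there gives
$$
M(t-\varepsilon)\ge M(t)+\varepsilon\Bigl(\frac\delta2\sum_xd_x-\re\dot u_t(z^*)\Bigr)+o(\varepsilon)\ge M(t)+o(\varepsilon).
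$$
Thus the upper left Dini derivative of the continuous function $M$ is non-positive on $(t_0,t_1]$, and $M$ is non-increasing.
\end{proof}

\begin{lemma}\label{SR}
Let $\xi\subset V$ be strongly Rayleigh, with $\rho_x:=\PP(x\in\xi)>0$ for all $x$. Then $\xi$ is $(2\rho,\frac12)$-zero-free.
\end{lemma}

\begin{proof}
Let $g(w)=\E\prod_{x\in\xi}w_x$, so that $P(z)=g(\mathbf 1+z)$. We show, allowing $\rho_x=0$, that
\begin{equation}\label{halfplane}
g(w)\ne0\quad\text{and}\quad|\partial^Sg(w)|\le(2\rho)^S|g(w)|\qquad\text{if all }\re w_x\ge\tfrac12 .
\end{equation}
The lemma then holds with the discs of centre $\frac1{2\rho_x}-\frac12$ and radius $\frac1{2\rho_x}$.

By \cite[Theorem 4.2]{BBL}, $\xi$ is the restriction to $V$ of a strongly Rayleigh set of constant size on a larger ground set. We may therefore assume that $g$ is homogeneous. Then $g$ is hyperbolic with respect to $\mathbf 1$. Let $\mathcal C$ be the component of $\mathbf 1$ in $\{w\in\R^V:g(w)\ne0\}$. It contains $(0,\infty)^V$. By G\aa rding's theorem \cite{Ga}, $\mathcal C$ is an open convex cone and $g(w)\ne0$ whenever $\re w\in\mathcal C$.

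Since $g(\mathbf 1+te_x)=1+t\rho_x$, we have $\mathbf 1+te_x\in\mathcal C$ for real $t$ with $\rho_x|t|<1$. So if all $\re w_y\ge\frac12$ and $2\rho_x|\zeta|<1$, then
$$
\re(w+\zeta e_x)=\tfrac12(\mathbf 1+2\re\zeta\,e_x)+(\re w-\tfrac12\mathbf 1)\in\mathcal C+\overline{\mathcal C}\subset\mathcal C .
$$
Thus $g(w)+\zeta\,\partial_xg(w)\ne0$ for these $\zeta$, which proves \eqref{halfplane} for $|S|\le1$.

If $\rho_x>0$, then $\partial_xg/\rho_x$ is the generating polynomial of $\xi\setminus\{x\}$ given $x\in\xi$. This set is again strongly Rayleigh, and by negative correlation its marginals are at most $\rho_y$ (see \cite{BBL}). Induction on $|S|$ gives $|\partial^Sg|\le(2\rho)^{S\setminus\{x\}}|\partial_xg|$ for $x\in S$, and \eqref{halfplane} follows.
\end{proof}

The remaining sections apply Theorem \ref{comparison}. Section \ref{secloc} proves Theorem \ref{main}, with examples from stochastic geometry and spanning trees. Section \ref{secwdg} shows, for arbitrary Bernoulli variables, that factorial bounds pass from linear to local statistics. Section \ref{secU} proves Theorem \ref{ustat} and applies it to $G(n,m)$. Section \ref{secCUE} treats the spacings of random unitary matrices.

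\section{Uniform control on cumulants of local statistics}\label{secloc}

We first work on a finite set $V$. For $B\subset V$ put $\omega(B):=\prod_{x\in B}(1+11\lambda_x)$.

\begin{theorem}\label{general}
Let $\xi$ be $(\lambda,\delta)$-zero-free and let $Y=\sum_\alpha f_\alpha(\xi\cap B_\alpha)$. Define $N$ and $D$ as in Theorem \ref{main}, with $\omega(B_\alpha)$ in place of $e^{22\rho(B_\alpha)}$. Then for all $j\geq1$
$$
|\Gamma_j(Y)|\le j!\,N\,(35D/\delta)^{j-1}.
$$
\end{theorem}

We need a bound on the Mayer series. The proof is an induction on the volume combined with interpolation, in the manner of Dobrushin \cite{Do} and Barvinok \cite{Ba}, carried out in the algebra $\mathcal A$.

For a complex function $H$ on the subsets of $V$ let $Z_H:=\widehat{e^H}$. Its constant term is $e^{H(\emptyset)}\neq0$, so $Z_H$ is invertible in $\mathcal A$. Put $\langle g\rangle_H:=\widehat{ge^H}\,Z_H^{-1}$. Differentiating along a segment gives
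\begin{equation}\label{interp}
Z_{H'}=Z_H\exp\int_0^1\langle H'-H\rangle_{(1-s)H+sH'}\,ds .
\end{equation}

\begin{lemma}\label{mayer}
Let $F(\eta)=\sum_\alpha f_\alpha(\eta\cap B_\alpha)$ with complex functions $|f_\alpha|\le m_\alpha$, and assume that
$$
\sum_{\alpha:\,x\in B_\alpha}m_\alpha\,\omega(B_\alpha)\le\delta/35\qquad\text{for all }x\in V.
$$
Then $a:=\int_0^1\langle F\rangle_{sF}\,ds$ satisfies $Z_F=e^a$, $\|a\|\le\sum_\alpha m_\alpha\omega(B_\alpha)$, and $\|a\|_x\le\delta/16$ for all $x$.
\end{lemma}

\begin{proof}
For $U\subset V$ let $\mathcal K_U$ be the convex set of all functions $H(\eta)=\sum_\alpha h_\alpha(\eta\cap B_\alpha\cap U)$ with $|h_\alpha|\le m_\alpha$. We prove by induction on $|U|$ that
\begin{equation}\label{local}
\|\langle g\rangle_H\|\le\|g\|_\infty\,\omega(B)
\end{equation}
whenever $H\in\mathcal K_U$, $B\subset U$, and $g(\eta)$ depends only on $\eta\cap B$. This is trivial for $B=\emptyset$, and so for $U=\emptyset$.

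Let $x\in U$. Write $H^0(\eta)=H(\eta\setminus\{x\})$ and $H^1(\eta)=H(\eta\cup\{x\})$, and likewise for $g$. Both $H^0$ and $H^1$ lie in $\mathcal K_{U\setminus\{x\}}$. Only the terms with $x\in B_\alpha$ contribute to $H^1-H^0$, and each contribution is bounded by $2m_\alpha$. By \eqref{interp} and the induction hypothesis, $R:=Z_{H^1}Z_{H^0}^{-1}$ satisfies
\begin{equation}\label{ratio}
\|R-1\|\le e^{2\delta/35}-1\le\delta/16 .
\end{equation}
Moreover,
\begin{equation}\label{split}
Z_H=(1-y_x)Z_{H^0}+y_xZ_{H^1}=Z_{H^0}\bigl(1+y_x(R-1)\bigr).
\end{equation}
Splitting $\widehat{ge^H}$ in the same way and using $y_x^2=0$, we get
$$
\langle g\rangle_H=(1-y_xR)\langle g^0\rangle_{H^0}+y_xR\,\langle g^1\rangle_{H^1}.
$$
Here $\|1-y_xR\|+\|y_xR\|\le1+10\lambda_x\cdot\frac{17}{16}\le1+11\lambda_x$. Taking $x\in B$ completes the induction.

Now \eqref{interp} gives $Z_F=e^a$, and \eqref{local} gives the bound on $\|a\|$. Finally write $a=a'+y_xa''$, where $a'$ and $a''$ do not involve $y_x$. Then $e^a=e^{a'}(1+y_xa'')$. Comparison with \eqref{split} for $H=F$ shows that $a''=R-1$. Hence $\|a\|_x=\|a''\|\le\delta/16$ by \eqref{ratio}.
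\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
We may assume $D>0$, since otherwise $Y$ is constant. For $|z|\le\delta/(35D)$ apply Lemma \ref{mayer} to the functions $zf_\alpha$. The resulting element $a(z)$ is holomorphic in $z$, and $a(0)=0$. By \eqref{hat} and Theorem \ref{comparison}, $L(a(z))$ is a holomorphic logarithm of $\E e^{zY}$ with $|L(a(z))|\le N|z|$. Cauchy's estimate gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In case (a) discard the points with $\rho_x=0$. Then combine Lemma \ref{SR} with Theorem \ref{general}, using $\omega(B)=\prod_{x\in B}(1+22\rho_x)\le e^{22\rho(B)}$.

In case (b) let $B=\bigcup_\alpha B_\alpha$. Take a refining sequence of finite Borel partitions of $B$, with mesh tending to zero, such that every $B_\alpha$ is a union of cells. Replace $f_\alpha(\xi\cap B_\alpha)$ by its conditional expectation given the numbers of points in the cells of $B_\alpha$. This does not increase the supremum norm, and by martingale convergence the moments of the new sums converge to those of $Y$. So we may assume that each $f_\alpha$ is a function of the cell counts, for one partition $A_1,\dots,A_k$.

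We now use Goldman's transference principle (see \cite{Ly}). Choose orthonormal bases of the spaces $L^2(A_i,\nu)$, indexed by disjoint countable sets $V_i$. The matrix of $1_BK1_B$ in the combined basis defines an almost surely finite determinantal set $\eta\subset\bigcup_iV_i$. The vectors $(|\xi\cap A_i|)_i$ and $(|\eta\cap V_i|)_i$ have the same law, since both have the generating function $\det(I+\sum_i(w_i-1)1_{A_i}K1_B)$. Hence $Y$ has the law of the corresponding statistic of $\eta$, with $B_\alpha$ replaced by $\bigcup_{A_i\subset B_\alpha}V_i$.

The restriction of $\eta$ to a finite set is strongly Rayleigh \cite[Proposition 3.5]{BBL}, and its parameters are at most $N$ and $D$. We apply case (a) and let the finite set increase to $\bigcup_iV_i$.

The cumulant series converges for $70D|z|<1$. By the identity theorem its exponential equals $\E e^{zY}$ there, which proves the last assertion.
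\end{proof}

\begin{example}[Geometric statistics]
Let $\xi$ be a stationary determinantal process on $\R^d$ with Hermitian kernel, for instance the ground state of free fermions. Let $Y_n$ be the number of points in $[0,n)^d$ with no other point within distance $r$, or the volume of the part of $[0,n)^d$ within distance $r$ of $\xi$. Split $Y_n$ into the contributions of the unit cubes. These are bounded and depend only on the $r$-neighbourhood of the cube. Therefore
$$
|\Gamma_j(Y_n)|\le j!\,C^jn^d,
$$
where $C$ depends only on $d$, $r$ and the intensity. By Corollary \ref{cor}, $Y_n$ is asymptotically normal if $\V Y_n\ge n^\varepsilon$ for some $\varepsilon>0$. If $\V Y_n\ge cn^d$, then $\Delta$ is of order $n^{d/2}$.
\end{example}

\begin{example}[Degrees in uniform spanning trees]
The edge set of a uniform spanning tree of a finite connected graph is determinantal with a symmetric kernel \cite{BP}. Let the graph be vertex-transitive with $n$ vertices, and let $Y$ count the vertices of a prescribed degree in the tree. Take for $B_v$ the set of edges at $v$. Then $\rho(B_v)=2(n-1)/n$, and each edge lies in two of these sets. So $|\Gamma_j(Y)|\le j!\,C^jn$ with an absolute constant $C$, however large the degree of the graph is.
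\end{example}

\section{Weighted dependency graphs}\label{secwdg}

A central tool of \cite{Fe} is that a weighted dependency graph for a family of variables induces one for their monomials \cite[Proposition 5.11]{Fe}. That result does not track the dependence on the order of the cumulant. The following theorem is a counterpart at the level of sums that keeps $\gamma=0$. It assumes no negative dependence.

\begin{theorem}\label{linear}
Let $(X_x)_{x\in V}$ be a finite family of $\{0,1\}$-valued random variables, and let $A\ge1$. Suppose that for all $h\in[-1,1]^V$ and $j\ge2$
\begin{equation}\label{lin}
\Bigl|\Gamma_j\Bigl(\sum_xh_xX_x\Bigr)\Bigr|\le j!\,|V|\,A^{j-1}.
\end{equation}
Let $Y=\sum_\alpha f_\alpha\bigl((X_x)_{x\in B_\alpha}\bigr)$, and define $N$ and $D$ as in Theorem \ref{main} with the weights $(155A)^{|B_\alpha|}$. Then for all $j\geq1$
$$
|\Gamma_j(Y)|\le j!\,N\,(490AD)^{j-1}.
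$$
\end{theorem}

Condition \eqref{lin} holds in particular for a uniform weighted dependency graph in the sense of \cite{FMN2}, with $A$ depending only on its constant and its maximal weighted degree.

\begin{proof}
The cumulant in \eqref{lin} is a homogeneous polynomial of degree $j$ in $h$. Polarization costs a factor $j^j/j!\le e^j$, and splitting into real and imaginary parts costs $2^j$. So for complex $h$ with all $|h_x|\le1$, this polynomial is bounded by $(2e)^jj!\,|V|A^{j-1}$. Hence the cumulant series converges, and $\E\exp(\sum_xh_xX_x)\ne0$, if all $|h_x|<1/(2eA)$.

Let $\xi=\{x:X_x=1\}$ and $\delta=1/(14A)$. For $|z_x|\le2\delta$ we have $|\log(1+z_x)|\le1/(6A)$. So $P\ne0$ on the closed polydisc of radius $2\delta$.

Now let all $|z_x|\le\delta$ and let $S\subset V$. The polynomial $\zeta\mapsto P(z+\zeta1_S)$ has degree at most $|S|$ and no zero with $|\zeta|\le\delta$. Its coefficient of $\zeta^{|S|}$ is $\partial^SP(z)$. If this coefficient is not zero, taking the product of the roots gives $|\partial^SP(z)|\le\delta^{-|S|}|P(z)|$. Thus $\xi$ is $(\lambda,\delta)$-zero-free with $\lambda\equiv14A$, and Theorem \ref{general} applies.
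\end{proof}

\section{$U$-statistics}\label{secU}

For a $U$-statistic the cumulant series need not converge. We therefore truncate the Mayer series at the order of the cumulant to be estimated.

\begin{proof}[Proof of Theorem \ref{ustat}]
We start with case (a). Discard the points with $\rho_x=0$ and take $\lambda=2\rho$, $\delta=\frac12$. Fix $j\ge2$ and put
$$
Q^{(j)}:=\max_{1\le s\le q}j^{s-1}Q_s,\qquad b:=q(10e)^qQ^{(j)} .
$$
We may assume $b>0$. Call a tuple $(S_1,\dots,S_l)$ of $q$-element sets connected if its intersection graph is connected, and let
$$
a^{(l)}:=\frac1{l!}\sum_{(S_1,\dots,S_l)\text{ connected}}h(S_1)\cdots h(S_l)\,y^{S_1\cup\dots\cup S_l}.
$$
The same sum over all tuples is $\widehat{Y^l}/l!$. The product $y^Uy^{U'}$ vanishes unless $U$ and $U'$ are disjoint. So decomposition into components gives
\begin{equation}\label{formal}
\widehat{e^{zY}}=\exp\sum_{l\ge1}z^la^{(l)}
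\end{equation}
as formal power series in $z$.

We claim that for $l\le j$
\begin{equation}\label{trees}
\|a^{(l)}\|\le10^qQ_0(eb)^{l-1},\qquad\|a^{(l)}\|_x\le(eb)^l .
\end{equation}
Every connected tuple has a spanning tree. We root it at an arbitrary index for the first bound, and at a set containing $x$ for the second. There are $l^{l-1}\le l!\,e^{l-1}$ rooted trees on $l$ labelled vertices. Fix one, and choose the sets one after the other, parents before children.

The root contributes at most $10^qQ_0$ to the first norm and at most $10^qQ_1\le b$ to the second. Suppose that the sets chosen so far have union $U$, so that $|U|\le qj$. The next set $S$ meets $U$ in a set $T$ that contains a point of its parent. There are at most $q(qj)^{s-1}/(s-1)!$ such sets $T$ of size $s$. For each of them,
$$
\sum_{S:\,S\cap U=T}|h(S)|(10\rho)^{S\setminus T}\le10^qQ_s .
$$
Summing over $s$ bounds the contribution of $S$ by $b$. This proves \eqref{trees}.

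Put $a(z):=\sum_{l\le j}z^la^{(l)}$. For $|z|\le1/(33eb)$ we get $\|a(z)\|_x\le1/32$ and $\|a(z)\|\le2\cdot10^qQ_0|z|$. By Theorem \ref{comparison}, $L(a(z))$ is holomorphic in this disc and bounded by $2\cdot10^qQ_0|z|$. By \eqref{hat} and \eqref{formal}, $e^{L(a(z))}=\E e^{zY}+O(z^{j+1})$. So the $j$th Taylor coefficient of $L(a(z))$ is $\Gamma_j(Y)/j!$, and
$$
|\Gamma_j(Y)|\le2\cdot10^q\,j!\,Q_0(33eb)^{j-1}.
$$
This gives \eqref{ucum}.

In case (b) let $h$ vanish outside $B^q$, with $B$ compact, and take partitions of $B$ as in the proof of Theorem \ref{main}. Let $h_k$ be the $\rho^{\otimes q}$-average of $h$ over the products of cells of the $k$th partition, with value zero on null products. Let $Y_k$ be its $U$-statistic. Averaging does not increase any $Q_s$.

By Hadamard's inequality the $q$th factorial moment measure of $\xi$ is at most $\rho^{\otimes q}$. Hence $\E|Y_k-Y|\le\int|h_k-h|\,d\rho^{\otimes q}\to0$. Also $|Y_k|\le\|h\|_\infty|\xi\cap B|^q$, and $|\xi\cap B|$ has moments of all orders. So the cumulants of $Y_k$ converge to those of $Y$. Each $Y_k$ is a function of the cell counts. The transference used before turns it into a $U$-statistic of $\eta$ with no larger $Q_s$, and restriction to finite sets reduces \eqref{ucum} to case (a).

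It suffices to prove \eqref{rosenthal} for even integers $p$, and we may assume $Q_0>0$. Let $0<t\le1/(2C_qQ^{(p)})$. For $j\le p$ we have $Q^{(j)}\le Q^{(p)}$ and $Q^{(j)}\le j^{q-1}Q^{(1)}$. So \eqref{ucum} yields
$$
\sum_{j=2}^p\frac{|\Gamma_j(Y)|}{j!}\,t^j\le vt^2,\qquad v:=C_qQ_0Q^{(1)}\sum_{j\ge2}j^{q-1}2^{2-j}.
$$
As in \cite{EK}, we pass from cumulants to moments. The number $\E(Y-\E Y)^p/p!$ is the coefficient of $z^p$ in $\exp\sum_{j=2}^p\Gamma_j(Y)z^j/j!$, so it is at most $t^{-p}e^{vt^2}$. The choice $t=\min\{\sqrt{p/v},\,1/(2C_qQ^{(p)})\}$ gives
$$
\bigl(\E(Y-\E Y)^p\bigr)^{1/p}\le ep/t=e\max\{\sqrt{pv},\,2C_q\,pQ^{(p)}\},
$$
which is \eqref{rosenthal}.
\end{proof}

\begin{example}[Subgraph counts in $G(n,m)$]
The edge set of $G(n,m)$ is a uniform sample without replacement, so it is strongly Rayleigh. Let $1\le m\le\binom n2$ and $p=m/\binom n2$. Let $Y$ count the copies of a fixed graph $H$ with $v_H$ vertices, $e_H$ edges and no isolated vertex. Put
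$$
R=n^{v_H}p^{e_H},\qquad\Phi_H=\min_{J\subset H,\,e_J>0}n^{v_J}p^{e_J}.
$$
A set of edges forming a copy of $J\subset H$ lies in $O(n^{v_H-v_J})$ copies of $H$. Hence $Q_0=O(R)$, and $Q_s=O(R/\Phi_H)$ for $s\ge1$. Theorem \ref{ustat} gives
$$
|\Gamma_j(Y)|\le C_H^j\,(j!)^{e_H}\,R\,(R/\Phi_H)^{j-1},\qquad j\ge2 .
$$
This is the bound of \cite[Section 7]{Fe} used in \cite{EK}, with explicit dependence on $j$.
\end{example}

\section{Spacings in the circular unitary ensemble}\label{secCUE}

Rescale the eigenangles of a Haar distributed unitary $n\times n$ matrix to the circle $\R/n\Z$. They form a determinantal process with the projection kernel
$$
K_n(x,y)=\frac1n\sum_{k=0}^{n-1}e^{2\pi ik(x-y)/n}
$$
and intensity one; see \cite{Me}. Label the points $x_i$, $i\in\Z/n\Z$, in cyclic order, starting from a uniformly chosen point. Let $g_i=x_{i+1}-x_i$ be the spacings. Fix $s>0$ and put
$$
Y_n:=\#\{i:g_i>s\}.
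$$
Gaussian fluctuations of $Y_n$ were established in \cite{So1}. The next theorem gives the quantitative estimates that hold for a sum of $n$ independent Bernoulli variables.

\begin{theorem}\label{CUE}
There are $c,C,n_0>0$, depending only on $s$, such that for $n\ge n_0$ we have $cn\le\V Y_n\le Cn$, and $Z_n:=(Y_n-\E Y_n)/\sqrt{\V Y_n}$ satisfies \eqref{stat} with $\gamma=0$ and $\Delta=c\sqrt n$. Consequently
$$
\frac c{\sqrt n}\le\sup_x|\PP(Z_n\le x)-\Phi(x)|\le\frac C{\sqrt n},\qquad|\E Z_n^{2k}-\E\mathcal N^{2k}|\le\frac{C(k,s)}n,
$$
and $\PP(\pm Z_n\ge x_n)\sim1-\Phi(x_n)$ whenever $0\le x_n=o(n^{1/6})$.
\end{theorem}

\begin{proof}
For $\alpha=0,\dots,n-1$ let $f_\alpha$ count the points in $[\alpha,\alpha+1)$ that are followed by a spacing larger than $s$. Then $f_\alpha\le1+1/s$, and $f_\alpha$ depends only on the points in $[\alpha,\alpha+1+s]$. So Theorem \ref{main} applies with $N=O(n)$ and $D=O(1)$, and in particular $\V Y_n\le Cn$.

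An integer-valued variable with variance at most $Cn$ has an atom of mass at least a constant times $n^{-1/2}$. This gives the lower bound on the Kolmogorov distance. All other assertions follow from Corollary \ref{cor} once we show that $\V Y_n\ge cn$. For this we use a Cram\'er--Rao argument.

The density of $g_1$ at $t$ is $1-|K_n(0,t)|^2$ times the probability that the reduced Palm process at $\{0,t\}$ has no point in $(0,t)$. The kernel of that process is a Schur complement of $K_n$, so it is at most $K_n$ as an operator. For $t\le2s$ the probability is therefore at least $\det(I-K_n)_{L^2(0,2s)}$. This converges to a gap probability of the sine process, which is positive. Hence there is $p_0>0$ such that, for large $n$, the density of $g_1$ is at least $p_0$ on $[s/2,2s]$. The joint density of $(g_1,g_2)$ is bounded by the three-point correlation function, and so by one.

Let $\varepsilon=\min(s/8,p_0/12)$. Fix smooth functions $\chi,\psi:[0,\infty)\to[0,1]$ with the following properties:
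\begin{itemize}
\item $\chi=0$ on $[0,\varepsilon]$, and $\chi=1$ on $[2\varepsilon,\infty)$;
\item $\psi=0$ on $[0,\varepsilon]\cup[s-\varepsilon,s+\varepsilon]$, and $\psi=1$ outside $[0,2\varepsilon]\cup[s-2\varepsilon,s+2\varepsilon]$.
\end{itemize}
The labelled points have a density proportional to $e^{-U}$, where $U=-2\sum_{i<k}\log|\sin(\pi(x_i-x_k)/n)|$. Put
$$
v_i:=\chi(g_{i-1})\psi(g_i),\qquad T:=\sum_i(v_i\,\partial_iU-\partial_iv_i).
$$
The function $v_i$ vanishes when $x_i$ is within $\varepsilon$ of another point. So $T$ is smooth and bounded, with bounded derivatives, and integration by parts in $x_i$ produces no boundary terms. For smooth $\Psi$ with bounded derivatives we obtain
\begin{equation}\label{ibp}
\E[\Psi T]=\E\sum_iv_i\,\partial_i\Psi .
\end{equation}
In particular $\E T=0$.

Take $\Psi=T$, and integrate the terms $v_k(\partial_kv_i)\partial_iU$ by parts in $x_i$. This gives
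$$
\E T^2=\E\sum_{i,k}\partial_iv_k\,\partial_kv_i+\E\sum_{i<k}\frac{2\pi^2(v_i-v_k)^2}{n^2\sin^2(\pi(x_i-x_k)/n)} .
$$
The first sum has at most $3n$ non-zero terms, each bounded uniformly in $n$. In the second sum, a pair at distance $d$ contributes nothing if $d<\varepsilon$, and at most $\pi^2/(2d^2)$ otherwise. The two-point correlation function is at most one, so $\E T^2\le Cn$.

Now let $\varphi$ be smooth and non-decreasing, equal to $0$ below $s-\varepsilon'$ and to $1$ above $s+\varepsilon'$, where $0<\varepsilon'\le\varepsilon$. On the support of $\varphi'$ we have $\chi=1$ and $\psi=0$. So for $\Psi=\sum_i\varphi(g_i)$, formula \eqref{ibp} gives
$$
\E[\Psi T]=\E\sum_iv_i\bigl(\varphi'(g_{i-1})-\varphi'(g_i)\bigr)=n\,\E[\varphi'(g_1)\psi(g_2)]\ge n(p_0-6\varepsilon)\ge\frac{np_0}2 .
$$
Here we used the two density bounds and $\int(1-\psi)\le6\varepsilon$. Letting $\varepsilon'\to0$ yields $\E[Y_nT]\ge np_0/2$. By the Cauchy--Schwarz inequality, $\V Y_n\ge(np_0/2)^2/\E T^2\ge cn$.
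\end{proof}

\end{document}
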